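\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\title{A Short Proof of Approximate Purification in Games with Compact Action Sets and Conditionally Atomless Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\ve}{\varepsilon}
\begin{document}
\maketitle

\begin{abstract}
Hosoya and Yu showed that, in a game with compact metric action sets, integrably bounded payoffs that are continuous in actions, and a conditionally atomless prior, every mixed strategy is approximately equivalent to a pure strategy with finite range. We give a short, self-contained proof. After the actions are rounded to a finite set, a player with signal $x\in[0,1]$ uses the fractional part of $s+tx$ in place of a random number. One covariance estimate shows that suitable constants $s$ and $t$ exist. The same construction gives their approximate purification of Nash equilibria for weakly conditionally atomless priors.

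\vspace{12pt}
\noindent
{\bf JEL codes}: C62, C65, C72.

\vspace{12pt}
\noindent
{\bf Keywords}: approximate purification, compact action set, conditionally atomless prior, periodic function, Nash equilibrium.
\end{abstract}

\section{Introduction}
A player who observes a sufficiently diffuse private signal has little need for a roulette wheel, because the fine details of the signal are already unpredictable to the other players. Purification theorems make this precise. They replace a mixed strategy with a function of the signal while preserving everyone's expected payoff.

Exact preservation is demanding. The results of Radner and Rosenthal (1982) and Milgrom and Weber (1985) for finite action sets use independence conditions on the signals. For uncountable action sets, Khan and Zhang (2014) showed that a general theory also needs saturated signal spaces. Much less is required if a small error is allowed. Aumann et al.\ (1983) proved that, with finite action sets, it suffices that the player's signal remain atomless when the other signals are known. Hosoya and Yu (2021) extended this theorem to compact metric action sets, for integrably bounded payoffs that are continuous in actions. Their proof has eight steps. It approximates strategies in the Prohorov metric, absorbs the payoffs into a new prior, and draws actions at random on fine partitions of the signal space.

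In this paper, we prove the theorem of Hosoya and Yu, under their assumptions, by writing down a formula for the pure strategy. Round the actions to a finite set. For each signal $x\in[0,1]$, divide a wheel of circumference one into arcs, one for each action, whose lengths are the probabilities prescribed at $x$. Instead of spinning the wheel, the player reads it at the position
\[s+tx\pmod 1,\]
where $s$ and $t$ are constants. When we average over $s\in[0,1]$ and over $t$ in a long interval, the payoff errors at any two distinct signals become uncorrelated. Conditional atomlessness means that two independent draws of the signal, given the opponents' information, are almost surely distinct. Hence the errors cancel, and some pair $(s,t)$ gives the required strategy (Theorems 1 and 2).

With finitely many actions, this family of pure strategies depends on neither the payoffs nor the prior, so one pair $(s,t)$ can serve several games at once. This gives a short proof of the results of Hosoya and Yu on Nash equilibria under weakly conditionally atomless priors (Theorem 3 and, with an absolute continuity assumption, Theorem 4). All four statements are theirs, and we keep their numbering. Our contribution is the proof.

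Section 2 describes the model and states the one lemma that we need. Section 3 states the theorems. Section 4 compares the argument with earlier work and examines the role of compactness, and Section 5 concludes. The proofs are in Section 6.

\section{The Model}

\subsection{Basic Notation}
The set of players is $N=\{1,...,n\}$. Player $i$ has a compact metric {\bf action set} $K_i$ and an {\bf observation space} $X_i$. Up to a measurable isomorphism, $X_i$ is $[0,1]$ with a $\sigma$-algebra that contains the Borel sets and may be larger. We identify $X_i$ with this interval. The {\bf common prior} $\mu$ is a probability measure on the product $\Omega=\prod_iX_i$. The {\bf payoff function} $u:\prod_iK_i\times\Omega\to\mathbb{R}^m$ is continuous in the action profile $k$ and measurable in $\omega=(x_1,...,x_n)$. It satisfies $\|u(k,\omega)\|\le r(\omega)$ for some integrable $r:\Omega\to\mathbb{R}$, where $\|\cdot\|$ is the Euclidean norm.

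A {\bf pure strategy} of player $i$ is a measurable map from $X_i$ to $K_i$. A {\bf mixed strategy} $f_i$ assigns to each $x_i$ a Borel probability measure $f_{i,x_i}$ on $K_i$, so that $x_i\mapsto f_{i,x_i}(B)$ is measurable for each Borel set $B$.\footnote{Hosoya and Yu require instead that $x\mapsto v(f_x)$ be measurable for each weak* continuous real function $v$. The equivalence is standard. Under their condition, $f_x(B)=\lim_{\nu}\int\max\{0,1-\nu d(k,B)\}df_x$ is measurable for closed $B$, and hence for Borel $B$ by the $\pi$-$\lambda$ theorem. Under ours, $\int\psi df_x$ is measurable for each continuous $\psi$. Countably many such integrals generate the weak* topology, so $x\mapsto f_x$ is measurable for the Borel sets of that topology.} Pure strategies are regarded as mixed strategies with Dirac values. The expected payoff of a profile $f$ is
\[U(f)=\int_\Omega\int u(k,\omega)\,d(f_{1,x_1}\otimes\cdots\otimes f_{n,x_n})\,d\mu.\]
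Two strategies $f_i,f_i'$ are {\bf $\ve$-equivalent} if
\[\max_{1\le j\le m}|U_j(f_i',g_{-i})-U_j(f_i,g_{-i})|<\ve\]
for all mixed strategies $g_{-i}$ of the other players. If $f_i'$ is also pure, it is an {\bf $\ve$-purification} of $f_i$.

\subsection{Assumptions on the Prior}
The prior is {\bf conditionally atomless for player $i$} if $x_i$ has a conditional distribution $\mu(\cdot|x_{-i})$ given the other signals that is atomless for almost every $x_{-i}$. Write $\mu_{ij}$ for the marginal of $\mu$ on $X_i\times X_j$. The prior is {\bf weakly conditionally atomless for player $i$} if each $\mu_{ij}$ with $j\ne i$ is conditionally atomless for player $i$. The only property of atomless measures that we use is that single points have measure zero.

\subsection{Averages of Periodic Functions}
For $T>0$ and a function $e$ of two real variables $s,t$, write
\[E_T[e]=\frac1T\int_0^T\int_0^1e(s,t)\,ds\,dt.\]
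Atomlessness enters our proofs only through the following lemma.

\vspace{12pt}
\noindent
{\bf Lemma 1}. Let $X=[0,1]$ carry a $\sigma$-algebra containing the Borel sets, and let $P$ be an atomless probability measure on $X$. Let $D:X\times\mathbb{R}\to\mathbb{R}^m$ be measurable, with $\|D(x,\theta)\|\le R(x)$ for some $P$-integrable $R:X\to\mathbb{R}$. Suppose that, for each $x$, the function $D(x,\cdot)$ has period $1$ and $\int_0^1D(x,\theta)d\theta=0$. Then
\[\lim_{T\to\infty}E_T\left\|\int_XD(x,s+tx)P(dx)\right\|=0.\]

\section{Results}

\subsection{First Result: Approximate Purification of a Strategy}
For two players, we write $X,K$ for the observation space and action set of player 1, and $Y,L$ for those of player 2. The main theorem is the following.

\vspace{12pt}
\noindent
{\bf Theorem 1}. Let $n=2$, and let $\mu$ be conditionally atomless for player 1. For each $\ve>0$, every mixed strategy of player 1 has an $\ve$-purification with finite range.

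\vspace{12pt}
The proof applies to any number of players.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Let $n$ be arbitrary, and let $\mu$ be conditionally atomless for player $i$. For each $\ve>0$, every mixed strategy of player $i$ has an $\ve$-purification with finite range.

\subsection{Second Result: Approximate Purification of a Nash Equilibrium}
Now let $m=n$, so that $U_i$ is the payoff of player $i$. A profile $f$ is an {\bf $\ve$-Nash equilibrium} if $U_i(g_i,f_{-i})\le U_i(f)+\ve$ for all $i$ and all mixed strategies $g_i$. It is a {\bf Nash equilibrium} if this holds with $\ve=0$. A profile $f'$ of pure strategies is an {\bf $\ve$-purification of the Nash equilibrium} $f$ if every profile $f''$ with $f_i''\in\{f_i,f_i'\}$ for all $i$ is an $\ve$-Nash equilibrium and satisfies $\max_i|U_i(f'')-U_i(f)|<\ve$.

\vspace{12pt}
\noindent
{\bf Theorem 3}. Let $m=n$, and let $\mu$ be weakly conditionally atomless for every player. For each $\ve>0$, every Nash equilibrium has an $\ve$-purification in which all strategies have finite range.

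\vspace{12pt}
Theorem 3.1 of Balder (1988) implies that a game of subsection 2.1 with $m=n$ has a Nash equilibrium in mixed strategies whenever $\mu$ is absolutely continuous with respect to the product of its marginals. We use this result only for the following corollary.

\vspace{12pt}
\noindent
{\bf Theorem 4}. In addition to the assumptions of Theorem 3, let $\mu$ be absolutely continuous with respect to the product of its marginals. For each $\ve>0$, there is an $\ve$-Nash equilibrium in pure strategies with finite range.

\section{Discussion}
The closest earlier works are Aumann et al.\ (1983), to whom the finite-action theorems are due, and Hosoya and Yu (2021). We retain the overall plan of the latter paper: reduce to finitely many actions, and then find a pure strategy by a second-moment estimate. To our knowledge, the use of such an estimate here goes back to Aumann et al. For Theorem 3, we also follow Hosoya and Yu in treating the players one at a time through auxiliary two-player games.

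The simplification has three sources. First, we round actions, whereas Hosoya and Yu approximate probability measures on actions. One estimate then handles all players and all strategies, in place of their Lemma 1 and Steps 1--3. Second, the wheel has exactly the right distribution at every signal. We therefore need no partitions of the signal space, no independent draws on their cells, and no passage from constant to simple to general strategies (their Steps 4--6). Third, our Lemma 1 applies directly to signed, vector-valued payoff errors. This removes the auxiliary prior, the return to the original prior, and the splitting of payoffs into positive and negative parts (their Steps 7--8). What remains uses Fubini's theorem, the Cauchy--Schwarz inequality and dominated convergence.

The ingredients of the formula are classical. Representing a mixed strategy as a function of the signal and a uniform random number goes back to Aumann (1964). The near uniformity of a large multiple of a diffuse quantity modulo one is the idea behind Poincar\'e's (1912) analysis of roulette. Lemma 1 and its proof are a variant of Wiener's lemma, by which the Fourier transform of a finite measure without point masses tends to zero in mean square; see Katznelson (2004). That lemma corresponds to $D(x,\theta)=(\cos2\pi\theta,\sin2\pi\theta)$. The principle that a variance vanishes when almost all pairs are uncorrelated also underlies the exact law of large numbers of Sun (2006), which Wang and Zhang (2010) applied to exact purification on saturated spaces. We do not know of an earlier proof of Theorem 1 that uses the position $s+tx$.

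Hosoya and Yu ask whether compactness of the action sets can be dropped. For Theorem 1, the answer depends on the player. If $L$ is compact, then $K$ may be any separable metric space. Indeed, let $\pi_\nu(k)$ be the first point nearest to $k$ among the initial $\nu$ terms of a dense sequence in $K$. By compactness of $L$,
\[\sup_{\ell\in L}\|u(\pi_\nu(k),\ell,\omega)-u(k,\ell,\omega)\|\to0\]
for each $(k,\omega)$. This quantity is at most $2r(\omega)$, so its integral against $f_x(dk)\mu(d\omega)$ tends to zero. Thus, for large $\nu$, the strategy $f$ is $(\ve/2)$-equivalent to its image under $\pi_\nu$. That image uses finitely many actions, and Theorem 1 applies to it.

Compactness of $L$ cannot be dropped in the same way. Let $\mu$ be Lebesgue measure on the Borel sets of $[0,1]^2$, let $K=\{-1,1\}$, and let $L=\mathbb{N}$ be discrete. Enumerate as $a_1,a_2,...$ the $\{-1,1\}$-valued step functions on $[0,1]$ with rational break points, and put $u(k,\ell,x,y)=ka_\ell(x)$. A fair coin yields payoff $0$ against every strategy. But any pure strategy $f'$ is an $L^1$ limit of functions $a_\ell$, so $\sup_\ell U(f',\ell)=1$. Hence the fair coin has no $\ve$-purification for $\ve<1$.

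\section{Conclusion}
In the model of Hosoya and Yu, a player for whom the prior is conditionally atomless can approximately purify any mixed strategy by rounding the actions and using the fractional part of $s+tx$ as a random number. The averaging argument gives the existence of suitable constants $s$ and $t$, although it does not single out a particular pair.

\section{Proofs}

\subsection{Proof of Lemma 1}
Fix two distinct points $x,z\in X$, and put
\[c(\theta)=\int_0^1D(x,s)\cdot D(z,s+\theta)\,ds.\]
This function has period $1$ and satisfies $|c|\le R(x)R(z)$. Integrating first in $\theta$ shows that $\int_0^1c(\theta)d\theta=0$. By periodicity, we may shift $s$ by $tx$ to obtain
\begin{align*}
E_T[D(x,s+tx)\cdot D(z,s+tz)]&=\frac1T\int_0^Tc(t(z-x))\,dt\\
&\le R(x)R(z)\min\left\{1,\frac{1}{T|z-x|}\right\}.
\end{align*}
The inequality holds because each full period in $t$, of length $1/|z-x|$, contributes zero to the integral.

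Since $P$ is atomless, the diagonal $\{x=z\}$ is $P\otimes P$-null. Writing the squared norm as a double integral and using Fubini's theorem, we get
\begin{align*}
&E_T\left[\left\|\int_XD(x,s+tx)P(dx)\right\|^2\right]\\
&\qquad\le\iint_{x\ne z}R(x)R(z)\min\left\{1,\frac{1}{T|z-x|}\right\}P(dx)P(dz).
\end{align*}
The right side tends to zero by dominated convergence. The lemma follows from the Cauchy--Schwarz inequality. $\blacksquare$

\subsection{Proof of Theorem 1}
There are two steps. We state the first for $n$ players, since the proof is the same.

\vspace{12pt}
\noindent
{\bf Step 1}. For each $\eta>0$, there are finite sets $K_i'\subset K_i$ and Borel maps $\pi_i:K_i\to K_i'$, equal to the identity on $K_i'$, such that every strategy profile $g$ satisfies
\begin{equation}\label{round}
\|U(g)-U(\hat g)\|<\eta,
\end{equation}
where $\hat g_{i,x_i}$ is the image of $g_{i,x_i}$ under $\pi_i$.

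\vspace{12pt}
\noindent
{\bf Proof of Step 1}. Give $\prod_iK_i$ the maximum metric $d$, and let
\[w_\delta(\omega)=\sup\{\|u(k,\omega)-u(k',\omega)\|:d(k,k')<\delta\}.\]
This is measurable, because $k,k'$ may be restricted to a countable dense set. It is at most $2r$, and it tends to zero as $\delta\to0$ by uniform continuity. Hence $\int w_\delta d\mu<\eta$ for some $\delta>0$. Let $K_i'$ be the centers of finitely many open $\delta$-balls covering $K_i$. Let $\pi_i$ select the nearest center, with ties broken in a fixed order. The payoff $U(\hat g)$ is obtained from the integral defining $U(g)$ by replacing each $k_i$ with $\pi_i(k_i)$ in $u$. This changes the integrand by at most $w_\delta(\omega)$. $\blacksquare$

\vspace{12pt}
Next, we define the wheel. Let $f$ be a mixed strategy of player 1 with a finite action set $\{k^1,...,k^q\}$. For $x\in X$ and $\theta\in\mathbb{R}$, put $\varphi(x,\theta)=k^j$, where $j$ is the least index such that
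\[f_x(\{k^1,...,k^j\})>\theta-\lfloor\theta\rfloor.\]
The map $\varphi$ is measurable and has period $1$ in $\theta$. If $\theta$ is uniform on $[0,1]$, then $\varphi(x,\theta)$ has distribution $f_x$. Define the pure strategies
\[f^{s,t}(x)=\varphi(x,s+tx).\]

\vspace{12pt}
\noindent
{\bf Step 2}. Let $K$ and $L$ be finite, and let $\mu$ be conditionally atomless for player 1. There is a measurable function $e\ge0$ such that $E_T[e]\to0$ as $T\to\infty$ and
\[\|U(f^{s,t},g)-U(f,g)\|\le e(s,t)\]
for all $s,t$ and all mixed strategies $g$ of player 2.

\vspace{12pt}
\noindent
{\bf Proof of Step 2}. Let $\mu_Y$ be the marginal of $\mu$ on $Y$. After discarding a $\mu_Y$-null set, we may assume that $\mu(\cdot|y)$ is atomless and $\bar r(y)=\int r(x,y)\mu(dx|y)$ is finite for every $y$. For $\ell\in L$, put
\begin{align*}
D_{\ell,y}(x,\theta)&=u(\varphi(x,\theta),\ell,x,y)-\sum_{k\in K}f_x(\{k\})u(k,\ell,x,y),\\
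\Delta_{\ell,y}(s,t)&=\int_XD_{\ell,y}(x,s+tx)\,\mu(dx|y).
\end{align*}
Then $\Delta_{\ell,y}(s,t)$ is measurable in $(y,s,t)$, has norm at most $2\bar r(y)$, and satisfies
\[U(f^{s,t},g)-U(f,g)=\sum_{\ell\in L}\int_Yg_y(\{\ell\})\Delta_{\ell,y}(s,t)\,d\mu_Y.\]
Thus the required inequality holds with
\[e(s,t)=\sum_{\ell\in L}\int_Y\|\Delta_{\ell,y}(s,t)\|\,d\mu_Y.\]
The function $D_{\ell,y}(x,\cdot)$ has period $1$, mean zero, and norm at most $2r(x,y)$. By Lemma 1, $E_T\|\Delta_{\ell,y}\|\to0$ for each $\ell$ and $y$. Since $\bar r$ is $\mu_Y$-integrable, Fubini's theorem and dominated convergence give $E_T[e]\to0$. $\blacksquare$

\vspace{12pt}
Now let $K,L$ be compact, and let $f$ be any mixed strategy of player 1. Apply Step 1 with $\eta=\ve/3$, and apply Step 2 to $\hat f$ in the game restricted to the resulting finite sets $K',L'$. Choose $(s,t)$ with $e(s,t)<\eta$, and put $f'=(\hat f)^{s,t}$. This pure strategy takes values in $K'$, so rounding leaves it unchanged. For every mixed strategy $g$ of player 2,
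\begin{align*}
\|U(f',g)-U(f,g)\|\le{}&\|U(f',g)-U(f',\hat g)\|+\|U(f',\hat g)-U(\hat f,\hat g)\|\\
&+\|U(\hat f,\hat g)-U(f,g)\|<3\eta=\ve.
\end{align*}
This proves Theorem 1. $\blacksquare$

\subsection{Proof of Theorem 2}
Apply Step 1 to all $n$ players, with $\eta=\ve/3$. The proof of Step 2 is valid for any measurable space $Y$. Apply it to $\hat f_i$ with $Y=\prod_{j\ne i}X_j$ and $L=\prod_{j\ne i}K_j'$. Any rounded strategies of the other players form a single strategy of the opponent in Step 2, which gives $\ell\in L$ the probability $\prod_{j\ne i}\hat g_{j,x_j}(\{\ell_j\})$. The last paragraph of subsection 6.2 now applies without change. $\blacksquare$

\subsection{Proofs of Theorems 3--4}
Let $f$ be a Nash equilibrium, and apply Step 1 with $\eta=\ve/(2n+4)$. If $n=1$, let $f'(x)$ be the first maximizer of $u(\cdot,x)$ on $K_1'$. Then $U(f)\ge U(f')\ge U(\hat f)>U(f)-\eta$, which suffices. Assume from now on that $n\ge2$.

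We choose pure strategies $f_i':X_i\to K_i'$ in the order $i=1,...,n$. At stage $i$, let $H_i$ be the finite set of profiles $h$ with $h_p\in\{\hat f_p,f_p'\}$ for $p<i$ and $h_p=\hat f_p$ for $p\ge i$. For $h\in H_i$ and $j\ne i$, consider the game between $i$ and $j$ with action sets $K_i',K_j'$ and prior $\mu_{ij}$, whose payoff at $(k_i,k_j)$ is the conditional expectation of
\[\int u(k,\omega)\,d\Big(\bigotimes_{p\ne i,j}h_{p,x_p}\Big)\]
given $(x_i,x_j)$. These are finitely many integrable functions, so they have a common integrable bound. The expected payoff of $(g_i,g_j)$ in this game is $U(g_i,g_j,h_{-ij})$, where $h_{-ij}=(h_p)_{p\ne i,j}$.

Step 2 applies to each of these games with the same family $(\hat f_i)^{s,t}$. The $E_T$-average of the sum of their error functions tends to zero, so this sum is less than $\eta$ at some $(s,t)$. Put $f_i'=(\hat f_i)^{s,t}$. Then
\begin{equation}\label{switch}
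\|U(f_i',g_j,h_{-ij})-U(\hat f_i,g_j,h_{-ij})\|<\eta
\end{equation}
for all $h\in H_i$, all $j\ne i$, and all mixed strategies $g_j$ with actions in $K_j'$.

Let $f''$ be a profile with $f_i''\in\{f_i,f_i'\}$ for all $i$. Pass from $\hat f$ to the rounded profile $\widehat{f''}$ by replacing the coordinates in the order $1,...,n$. The profile just before the $i$-th replacement lies in $H_i$. By (\ref{switch}), with any $j\ne i$ and with $g_j$ the current strategy of $j$, each replacement changes $U$ by less than $\eta$. The same bound holds if one player $j$ is instead held at an arbitrary rounded strategy $\hat g_j$ throughout. We add these errors and the two rounding errors from (\ref{round}). Since $(n+2)\eta=\ve/2$, this gives
\[\|U(f'')-U(f)\|<\frac\ve2,\qquad\|U(g_j,f''_{-j})-U(g_j,f_{-j})\|<\frac\ve2\]
for every $j$ and every mixed strategy $g_j$ in the original game. As $f$ is a Nash equilibrium,
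\[U_j(g_j,f''_{-j})<U_j(g_j,f_{-j})+\frac\ve2\le U_j(f)+\frac\ve2<U_j(f'')+\ve.\]
This proves Theorem 3. Theorem 4 follows by applying it to the equilibrium given by Balder's theorem, as stated in subsection 3.2. $\blacksquare$

\section*{References}

\begin{description}
\item{[1]} Aumann, R. J. Mixed and Behavior Strategies in Infinite Extensive Games. In: Advances in Game Theory, Ann. Math. Stud. 52, 627-650. Princeton University Press, Princeton (1964).

\item{[2]} Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., Weiss, B. Approximate Purification of Mixed Strategies. Math. Oper. Res. 8, 327-341 (1983).

\item{[3]} Balder, E. J. Generalized Equilibrium Results for Games with Incomplete Information. Math. Oper. Res. 13, 265-276 (1988).

\item{[4]} Hosoya, Y., Yu, C. On the Approximate Purification of Mixed Strategies in Games with Infinite Action Sets. arXiv:2103.07736 (2021).

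\item{[5]} Katznelson, Y. An Introduction to Harmonic Analysis, 3rd ed. Cambridge University Press, Cambridge (2004).

\item{[6]} Khan, M. A., Zhang, Y. On the Existence of Pure-Strategy Equilibria in Games with Private Information: A Complete Characterization. J. Math. Econ. 50, 197-202 (2014).

\item{[7]} Milgrom, P. R., Weber, R. J. Distributional Strategies for Games with Incomplete Information. Math. Oper. Res. 10, 619-632 (1985).

\item{[8]} Poincar\'e, H. Calcul des Probabilit\'es, 2nd ed. Gauthier-Villars, Paris (1912).

\item{[9]} Radner, R., Rosenthal, R. W. Private Information and Pure-Strategy Equilibria. Math. Oper. Res. 7, 401-409 (1982).

\item{[10]} Sun, Y. The Exact Law of Large Numbers via Fubini Extension and Characterization of Insurable Risks. J. Econ. Theory 126, 31-69 (2006).

\item{[11]} Wang, J., Zhang, Y. Purification, Saturation and the Exact Law of Large Numbers. MPRA Paper 22119 (2010).
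\end{description}

\end{document}
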